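# Asymptotic Structure and Dynamics of Networks Grown by Random Vertex Specialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real networks often grow by dividing the tasks of one element among several copies of it. Simulations of this mechanism, known as specialization, suggest that it produces sparse small-world networks with highly skewed degrees. Here we determine its long-run outcome for the rule that specializes one uniformly chosen vertex at a time. The initial network is any strongly connected, aperiodic directed graph without loops, and the structural limits depend only on its spectral radius $\rho$. Almost surely, as the number of vertices $N$ grows, the number of edges per vertex tends to $2-1/\rho$. Nearly all vertices lie on unbranched chains of geometrically distributed size. Nearly all chains join hubs of degree $N^{\kappa+o(1)}$, where $\kappa=(\rho-1-\log\rho)/(2\rho-2)$. Directed distances are asymptotically normal, with mean and variance $\frac{\rho}{\rho-1}\log N$. We also find the limiting distribution of equilibrium states for intrinsically stable dynamics with bounded additive interactions, such as weakly coupled recurrent neural networks.

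## 1. Introduction

How well a network performs its task depends on which elements are connected and on how these elements behave. Both change over time. The changing states of the elements are called the *dynamics on* the network, and the changing topology is called the *dynamics of* the network. To judge a model of network growth we need to know which networks it produces after many steps, and what dynamics these networks support.

For several models the first question has rigorous answers. The degree sequence and diameter of preferential attachment graphs were found in [2] and [1]. There are also limit theorems for trees and multigraphs whose vertices split in two [6, 8], and for duplication-divergence graphs [7].

The *specialization model* was introduced by Bunimovich, Smith and Webb [5]. In it a part of the network is replaced by copies, one for each route through that part. They simulated the rule that specializes a fixed random percentage of the vertices at each step, and observed sparsity, disassortativity, power-law-like degrees and logarithmic distances. King, Smith and Webb [11] report several of the same features for a variant driven by network load.

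The rigorous work on specialization has had a different focus. Bunimovich, Passey, Smith and Webb [4] found its effect on eigenvalues and eigenvectors. They showed that it preserves intrinsic stability, and the spectral radius when weights are positive. Its effect on synchronization is studied in [9]. The paper [4] closes by asking about the eventual structure and dynamics of networks whose specialization is driven by their dynamics. To our knowledge, these were unknown even when the vertices are chosen at random.

In this paper we determine both when one uniformly chosen vertex is specialized at a time, starting from a strongly connected, aperiodic graph without loops. The spectral radius, the quantity shown to be conserved in [4], controls the outcome. It gives the growth rate and the limiting mean degree (Theorem 1), the sizes of hubs and of the paths between them (Theorem 2), and the distribution of distances (Theorem 3). For this rule, then, the network is sparse, disassortative and a small world. Its degree distribution has no power-law limit. Instead, a positive fraction of the edges condenses onto a vanishing fraction of the vertices. For dynamics with bounded additive interactions that contract around each cycle, we also find the limiting distribution of states (Theorem 4).

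The main idea is to follow the growth along a fixed infinite walk, where it becomes a system of coalescing Poisson processes. We prove that a typical edge of the actual network looks like this system with two of its processes sped up by the factor $\rho$. Several ingredients are classical. Vertex specialization is a form of state splitting in symbolic dynamics [13], and the duality is that of the voter model [10]. The change of speed is a size-biasing argument as in [14]. Second moments are organized by overlaps of words, as they are for random subshifts [15].

Section 2 defines the process. Section 3 states the structural results and Section 4 the dynamical result. Section 5 develops the description by walks, and Section 6 uses it to prove the theorems. Section 7 has concluding remarks.

## 2. The Random Specialization Process

All graphs are finite and directed, without multiple edges. A *walk* of length $k$ is a sequence of vertices $v_0\to v_1\to\dots\to v_k$. It is *self-avoiding* if its vertices are distinct. Specialization simply copies loops and edge weights, so we leave them out until Section 4.

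A *seed* is a graph $G$ without loops that is strongly connected and aperiodic, i.e. its cycle lengths have greatest common divisor one. Its adjacency matrix has $A_{ab}=1$ if $a\to b$. This matrix is primitive, with spectral radius $\rho>1$.

**Definition 1. (Vertex Specialization)** To *specialize* a vertex $v$, delete it, and for each walk $v^-\to v\to v^+$ add a vertex $(v^-,v,v^+)$ with the two edges
$$v^-\to(v^-,v,v^+)\to v^+ .$$

This is the specialization of [4, 5] over the base consisting of all vertices except $v$. It preserves strong connectivity and creates no loops. Sending each new vertex to $v$ *projects* the new graph onto the old one.

**Definition 2. (Random Vertex Specialization)** Let $G_0=G$ be a seed. In the process $G_t=(V_t,E_t)$, $t\ge0$, each vertex present is specialized at rate one, independently of the others. We write $N=|V_t|$, and $\tau(v)$ for the vertex of $G$ to which $v$ projects.

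The successive graphs of this process are obtained by specializing a uniformly chosen vertex at each step. Continuous time is only a convenience, and Lemma 2 shows that $G_t$ is finite for all $t$.

**Example 2.1.** Without its loops, the three-neuron network of [4] has the edges $1\to2$, $1\to3$, $2\to3$ and $3\to1$. It is a seed with $\rho^3=\rho+1$, so $\rho\approx1.325$. Specializing vertex $3$ replaces it by $(1,3,1)$ and $(2,3,1)$, and raises the in-degree of vertex $1$ to two.

## 3. Structural Properties of Randomly Specialized Networks

Throughout, $G_t$ is the random vertex specialization of a seed $G$, and
$$\alpha=2(\rho-1),\qquad \kappa=\frac{\rho-1-\log\rho}{2(\rho-1)}\in\Big(0,\frac12\Big).$$
All limits are taken as $t\to\infty$.

**Theorem 1. (Growth and Sparsity)** *For every seed, almost surely, $e^{-\alpha t}N$ converges to a finite positive limit and*
$$\frac{|E_t|}{|V_t|}\to2-\frac1\rho .$$

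Thus the network ends up with fewer than two edges per vertex, however dense the seed.

To describe where these edges are, call a vertex *plain* if its in-degree and out-degree are both one. A *chain* is a walk of positive length whose interior vertices are plain and whose ends are not. Its *size* is its number of interior vertices. Each edge of $G_t$ lies on exactly one chain.

**Theorem 2. (Chains and Hubs)** *For every seed the following hold almost surely.*

*(i) All but $o(N)$ vertices are plain, and there are $(1-1/\rho+o(1))N$ chains.*

*(ii) For each $m\ge1$ the fraction of chains of size $m$ tends to $(\rho-1)\rho^{-m}$.*

*(iii) Let $\varepsilon>0$. All but $o(N)$ chains begin at a vertex with in-degree one and out-degree in $[N^{\kappa-\varepsilon},N^{\kappa+\varepsilon}]$, and end at a vertex with out-degree one and in-degree in the same interval.*

The fractions in (ii) sum to one. Hence nearly every edge at a hub has a plain vertex at its other end, which is a strong form of disassortativity.

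By (i) the degree distribution converges to a point mass, although by Theorem 1 its mean does not converge to the mean of that point mass. Part (iii) locates the missing edges. It describes the non-plain vertices weighted by degree. We make no claim about their unweighted degree distribution.

Let $\operatorname{dist}(v,v')$ be the length of a shortest walk from $v$ to $v'$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3. (Small-World Property)** *Let $D=\frac{\rho}{\rho-1}\log N$. For every seed, almost surely, the diameter of $G_t$ is $O(\log N)$ and*
$$\frac1{N^2}\,\#\big\{(v,v'):\operatorname{dist}(v,v')\le D+z\sqrt D\big\}\to\Phi(z)\qquad\text{for all }z\in\mathbb R .$$

The proofs are deferred to Section 6.

**Example 3.1.** The complete directed graph on three vertices has $\rho=2$. It grows into a network with $3/2$ edges per vertex, hubs of degree about $N^{0.153}$, and typical distance $2\log N$. For the seed of Example 2.1 these values are about $1.245$, $N^{0.067}$ and $4.08\log N$.

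## 4. Network Growth and Dynamics

We use the additive dynamical networks of [4]. Take $C^1$ functions $f_{aa}:\mathbb R\to\mathbb R$ for the vertices $a$ of $G$, and $f_{ab}:\mathbb R\to\mathbb R$ for its edges $b\to a$. Suppose $\Lambda_{ab}=\sup|f_{ab}'|$ is finite, and put $\Lambda_{ab}=0$ for all other pairs. For fixed $t$ the dynamics on $G_t$ is
$$x_v(k+1)=f_{\tau(v)\tau(v)}(x_v(k))+\sum_{v'\to v}f_{\tau(v)\tau(v')}(x_{v'}(k)).$$
The network is *intrinsically stable* if $\Lambda$ has spectral radius less than one. We need only a weaker condition.

**Definition 3. (Cycle Contraction)** The network is *cycle contracting* if every $\Lambda_{aa}<1$ and the product of the numbers $\Lambda_{ab}/(1-\Lambda_{aa})$ over the edges of each cycle of $G$ is less than one.

Intrinsic stability implies cycle contraction. Indeed, it gives a positive vector $y$ with $\Lambda y<y$, and so $\Lambda_{ab}/(1-\Lambda_{aa})<y_a/y_b$.

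Let $p$ and $q$ be positive left and right eigenvectors of $A$ for $\rho$, with $\sum_ap_aq_a=1$. Let $\Omega$ be the set of bi-infinite walks $\omega=(\omega_n)_{n\in\mathbb Z}$ in $G$. The *Parry measure* $\mu$ on $\Omega$ is the stationary Markov chain with marginal $p_aq_a$ and transition probabilities $A_{ab}q_b/(\rho q_a)$ [16].

Suppose the network is cycle contracting and $f_{ab}$ is bounded for $a\ne b$. Let $\varphi_{ab}(z)$ be the unique solution $x$ of $x=f_{aa}(x)+f_{ab}(z)$. This function is bounded, with Lipschitz constant at most $\Lambda_{ab}/(1-\Lambda_{aa})$. A walk decomposes into cycles and a path of bounded length. Hence compositions of these functions along walks of length $d$ have Lipschitz constant $O(\lambda^d)$ for some $\lambda<1$, and we can define
$$\xi(\omega)=\lim_{d\to\infty}\varphi_{\omega_0\omega_{-1}}\circ\dots\circ\varphi_{\omega_{1-d}\omega_{-d}}(0).$$

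**Theorem 4. (Limiting Distribution of States)** *Consider a cycle contracting network on a seed $G$, with $f_{ab}$ bounded for $a\ne b$. Almost surely there are numbers $z_v=z_v(t)$, $v\in V_t$, and $\delta_t\to0$ such that:*

*(i) for all but $o(N)$ vertices $v$, every orbit on $G_t$ satisfies $\limsup_{k\to\infty}|x_v(k)-z_v|\le\delta_t$;*

*(ii) the empirical distribution of the pairs $(\tau(v),z_v)$ converges weakly to the law of $(\omega_0,\xi(\omega))$ under $\mu$.*

In the intrinsically stable case each $G_t$ has a globally attracting equilibrium [4]. Theorem 4 shows that the distribution of its coordinates has a deterministic limit. In particular, the fraction of elements that are copies of $a$ tends to $p_aq_a$, the product of the two eigenvector centralities of $a$.

**Example 4.1.** On the seed of Example 2.1 take $f_{aa}(x)=0.3x+c_a$ and $f_{ab}=\pm g\tanh$ with $g>0$. This recurrent neural network is intrinsically stable when $g<0.7/\rho\approx0.528$. Theorem 4 applies whenever $g<0.7$.

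## 5. Words, Tracks, and Closed Walks

From now on $c$ and $C$ denote positive constants that may change from line to line. We write $\mathcal F_t$ for the history up to time $t$, and $P_y(j)=e^{-y}y^j/j!$. We will often use the identity
$$\rho^jP_y(j)=e^{(\rho-1)y}P_{\rho y}(j).\tag{1}$$

**Lemma 1. (Words)** *Let $H'$ be obtained from a strongly connected loopless graph $H$ by finitely many vertex specializations.*

*(i) Each bi-infinite walk $\omega$ in $H$ is the projection of exactly one bi-infinite walk $\omega'$ in $H'$.*

*(ii) Each vertex $v$ of $H'$ has a word, which is a walk in $H$ indexed by an interval $[-L,R]\ni0$, such that $\omega'_0=v$ if and only if $\omega$ agrees with this word.*

*(iii) If the word of $\omega'_n$ occupies $[\ell(n),r(n)]$, then $\ell$ and $r$ are nondecreasing. When $\omega'_n$ is specialized, this interval becomes $[\ell(n-1),r(n+1)]$.*

*Proof.* Start with $L=R=0$ and use induction. Specializing $v$ replaces each occurrence $\omega'_n=v$ by $(\omega'_{n-1},v,\omega'_{n+1})$, and no other lift is possible. The new vertex occurs exactly when the words of its three entries occur. Together these occupy $[\ell(n-1),r(n+1)]$. As there are no loops, adjacent positions never change together, and monotonicity is preserved. ∎

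Write $\omega^t$ for the lift of $\omega\in\Omega$ to $G_t$. A walk of $G_t$ placed at positions $0,\dots,k$ has an *$s$-word* for each $s\le t$. This is the walk in $G_s$ indexed by $[\ell(0),r(k)]$, where Lemma 1 is applied with $H=G_s$. It determines the original walk. The $0$-word is called simply the *word*, its vertices are *letters*, and $L(v),R(v)$ always refer to it.

If $\ell(n)=\ell(n-1)$, then the $s$-word at $n$ contains the $s$-word at $n-1$. Therefore
$$\ell(n)=\ell(n-1)\ \Rightarrow\ \omega^t_n\text{ has in-degree one},\qquad r(n)=r(n+1)\ \Rightarrow\ \omega^t_n\text{ has out-degree one}.\tag{2}$$

**Definition 4. (Tracks)** A position of $\omega$ *rings* when the vertex it carries is specialized. The *left track* from $(n,t)$ starts at position $n$ at time $t$ and runs backward in time. It steps one position to the left whenever it meets a ring at its current position. Its position at time $s$ is $\ell_{s,t}(n)$. The *right track* and $r_{s,t}(n)$ are defined symmetrically.

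By Lemma 1, the $s$-word of $\omega_n^t$ occupies $[\ell_{s,t}(n),r_{s,t}(n)]$. Both tracks depend only on the vertex $\omega^t_n$, since the tracks of $(v^-,v,v^+)$ jump at its birth and continue as those of $v^-$ and $v^+$.

The rings at any position have intensity one. Watanabe's theorem [3, Chapter II] says that counting processes of intensity one in a common filtration, no two of which jump together, are independent Poisson processes, independent of the initial $\sigma$-field. This gives the following principle.

> **(I)** Given $\mathcal F_s$, positions of one or several walks that carry distinct vertices of $G_s$ ring after time $s$ as independent rate-one Poisson processes.

**Lemma 2. (Word Lengths)** *The process does not explode. For each $\omega$, both $L(\omega_0^t)$ and $R(\omega^t_0)$ have law $P_t$. For $s\ge1$, with probability at least $1-Ce^{-cs}$, the following holds at all times $u\ge s$:*
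$$cu\le L(v)+R(v)\le Cu\qquad\text{for all }v\in V_u.\tag{3}$$

*Proof.* We have $R(\omega_0^t)\ge j$ exactly when positions $j-1,\dots,0$ ring at increasing times before $t$. Waiting for these rings in order takes $j$ independent exponential times. This gives the Poisson tail, at first only as an upper bound for vertices born before any explosion. The same holds for $L$.

There are at most $C(m+1)\rho^m$ indexed words with $L+R=m$. Extend each to some $\omega$. The probability that a vertex with $L+R=m$ is born by time $t$ is then at most
$$C(m+1)\rho^m\,t^{\lceil m/2\rceil}/\lceil m/2\rceil!\,.$$
So the largest word length up to time $t$ is finite and has all exponential moments. Distinct vertices have distinct indexed words, so there is no explosion.

Summing over $m\ge Ct$ shows that the upper bound in (3) fails at time $t$ with probability at most $Ce^{-t}$. The lower bound fails with probability at most $\sum_{m\le ct}C(m+1)\rho^m\sum_{j\le ct}P_t(j)$, which is exponentially small if $c$ is small. Finally, sum over integer times and use that the shortest and longest word lengths are nondecreasing. ∎

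We record some consequences. A word of length $k$ has $\mu$-measure comparable to $\rho^{-k}$. By the Markov property,
$$\mu(\text{letters prescribed at $m$ positions forming $d$ intervals})\le C^d\rho^{-m}.\tag{4}$$
For a walk $\gamma$ in $G_s$ let $\mu(\gamma)$ be the measure of its word. Let $N_k(s)$ be the number of walks of length $k$ in $G_s$. This is nondecreasing in $s$, and the measures of these walks sum to one. If (3) holds at time $s$, every such walk satisfies
$$e^{-Cs}\le\mu(\gamma)\rho^k\le C,\qquad\text{and hence}\qquad N_k(s)\le e^{Cs}\rho^k.\tag{5}$$
In the same way, the exponential moments in Lemma 2 show that $\sup_k\rho^{-k}N_k(t)$ has all moments. This justifies the martingale arguments below.

Put $X_t=\sum_{v\in V_t}\rho^{-L(v)}$ and $Y_t=\sum_{v\in V_t}\rho^{-R(v)}$. Then $X_t\le C\int\rho^{R(\omega_0^t)}d\mu(\omega)$, and symmetrically for $Y_t$. Hence
$$\mathbb EX_t,\ \mathbb EY_t\le Ce^{(\rho-1)t}.\tag{6}$$

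Let $a$ be the last letter of the word of $v$, and $b$ the first letter of the word of $v'$. Filling in the gap between the two words gives
$$\#\{\text{walks of length $k$ from $v$ to $v'$}\}=\big(A^{k-R(v)-L(v')}\big)_{ab}\qquad\text{for }k\ge R(v)+L(v').\tag{7}$$
The Perron–Frobenius theorem gives $(A^k)_{ab}=\rho^kq_ap_b(1+O(e^{-ck}))$. So if (3) holds at time $s$, then
$$N_k(s)=K_s\rho^k\big(1+O(e^{-ck})\big)\quad\text{for }k\ge Cs,\qquad K_s=\sum_{v,v'\in V_s}q_ap_b\,\rho^{-R(v)-L(v')}\le CX_sY_s.\tag{8}$$

Principle (I) does not apply to a walk that repeats a vertex. We next show that such walks are rare. Let $h_{a,m,b}(u)$ count the walks $v_0,\dots,v_{a+m+b}$ in $G_u$ with $v_a=v_{a+m}$, where $a,b\ge0$ and $m\ge1$.

Specializing $v$ multiplies a walk of length $k\ge1$ by $d_{\rm in}(v)$ if it starts at $v$, and by $d_{\rm out}(v)$ if it ends at $v$. Summing over $v$, the drift of $N_k$ is $2(N_{k+1}-N_k)+\Delta_k$. Here $\Delta_k$ is the sum of $(d_{\rm in}(v)-1)(d_{\rm out}(v)-1)$ over closed walks of length $k$, with $v$ their initial vertex. Thus $0\le\Delta_k\le h_{1,k,1}$. For $u\le t$ define
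$$M_k(u,t)=\sum_{j\ge0}P_{2(t-u)}(j)\,N_{k+j}(u).$$
Then $M_k(t,t)=N_k(t)$. Differentiating the Poisson weights cancels the main term of the drift, so
$$M_k(u,t)-\int_0^u\sum_jP_{2(t-u')}(j)\,\Delta_{k+j}(u')\,du'\quad\text{is a martingale in }u.\tag{9}$$

**Lemma 3. (Closed Walks)** *There is an $\eta>0$ such that for $s\ge1$, with probability at least $1-Ce^{-cs}$, the following holds at all times $u\ge s$:*
$$h_{a,m,b}(u)\le C(a+b+1)^4\rho^{a+m+b}e^{(\alpha-\eta)u}\qquad\text{for all }a,m,b.\tag{10}$$

*Proof.* We first prove, with the same probability and for the same times, that
$$h_{a,m,b}(u)\le C\rho^me^{-2\eta u}\big(N_{a+b}(u)+(a+b+1)^4\rho^{a+b}e^{\alpha u}\big).\tag{11}$$
Let $I_a(v)$ count the walks of length $a$ into $v$, and $O_b(v)$ the walks of length $b$ out of $v$. Lifts are unique, so closed walks of length $m$ in $G_u$ correspond to the walks $\omega\in\Omega$ of period $m$. Thus $h_{a,m,b}(u)$ is the sum of $I_a(\omega^u_0)O_b(\omega_0^u)$ over at most $C\rho^m$ periodic walks. Fix a small $\delta>0$.

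Suppose $m\ge\delta u$. By (3), the condition $\omega^u_0=v$ prescribes at least $\delta u$ consecutive letters of a period. So at most $C\rho^{m-\delta u}$ periodic walks satisfy it. Since $\sum_vI_a(v)O_b(v)=N_{a+b}(u)$, this gives (11).

Suppose $m<\delta u$, and let $k=\lfloor u\rfloor$. Fix one of the at most $C\rho^{\delta k}$ walks $\omega$ of period at most $\delta(k+1)$. Except with probability $Ce^{-ck}$, both $L(\omega_0^k)$ and $R(\omega_0^k)$ are at least $k/2$.

In that case, consider all $\tilde\omega\in\Omega$ that agree with $\omega$ on $(-\infty,k/2]$. Every walk of length $b$ out of $\omega_0^u$ is the restriction of some $\tilde\omega^u$ to $[0,b]$. Hence $O_b(\omega_0^u)\le Z_b$, where $Z_b$ is the number of distinct restrictions of the walks $\tilde\omega^{k+1}$ to $[0,b]$.

Such a restriction is determined by $j=R(\tilde\omega_b^{k+1})$ and the letters on $(k/2,b+j]$. For each choice of these letters, the value $j$ occurs with probability $P_{k+1}(j)$. Since $\log\rho<\rho-1$,
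$$\mathbb EZ_b\le\sum_jP_{k+1}(j)\big(1+C\rho^{b+j-k/2}\big)\le C\rho^{b-k/2}e^{(\rho-1)k}.$$
By Markov's inequality, $Z_b\le(b+1)^2\rho^{b-k/4}e^{(\rho-1)k}$ for all $b$, except with probability $C\rho^{-k/4}$. The same holds for $I_a$. For small $\delta$ we may sum these probabilities over $\omega$ and over $k\ge\lfloor s\rfloor$. This proves (11) with $2\eta=\delta\log\rho$.

It remains to bound $N_{a+b}$. Let $s_0=\delta's$ with $\delta'$ small. We may assume $s_0\ge1$. Let $\zeta$ be the first time $u\ge s_0$ at which (3) or (11) fails, and put
$$g(t)=\sup_{k\ge1}\rho^{-k}e^{-\alpha t}\,\mathbb E[N_k(t);\zeta>t].$$
Optional stopping in (9), together with (5) and (11), gives
$$g(t)\le e^{Cs_0}+C\int_{s_0}^te^{-2\eta u}(g(u)+1)\,du .$$
Gronwall's inequality yields $g\le Ce^{Cs_0}\le Ce^{\eta s/2}$ if $\delta'$ is small enough. Apply Markov's inequality at the integer times $t\ge s$, and use monotonicity between them. With probability at least $1-Ce^{-cs}$ we get $N_k(u)\le Ck^2\rho^ke^{(\alpha+\eta)u}$ for all $k\ge1$ and $u\ge s$. As $N_0\le N_1$, substitution in (11) proves (10). ∎

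## 6. The Typical Edge and Proofs

We write $\operatorname{neg}(t)$ for any quantity bounded in absolute value by $C\exp(-t^c)$. An event holds *with overwhelming probability* if it fails with probability $\operatorname{neg}(t)$.

Fix $\theta\in(0,1/4]$, let $t$ be large, and put $s=t^\theta$ and $T=t-s$. Divide $(s,t]$ into equal blocks of length $\sigma\in[\sqrt s,2\sqrt s]$. Place an edge of $G_t$ at positions $0,1$. Its *main tracks* are the left track from $(0,t)$ and the right track from $(1,t)$. A *leg* is the part of one main track in one block. An integer $k$ is *admissible* if $|k-\rho\sigma|\le\sigma^{3/4}$.

**Definition 5. (Good Edges)** An edge is *good* if its $s$-word is self-avoiding and each leg makes an admissible number of jumps.

A *candidate* consists of an admissible number $k_l$ for each leg $l$ and a self-avoiding walk $\gamma$ in $G_s$ indexed by $[-i,1+j]$. Here $i$ and $j$ are the sums of the $k_l$ over the left and right legs. The candidate *occurs* if the main tracks along a bi-infinite extension of $\gamma$ make these numbers of jumps. In that case $\gamma$ is the $s$-word of an edge, so the choice of extension is irrelevant. Good edges correspond bijectively to candidates that occur.

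Each leg of a candidate has a *box*, the product of the positions it is to visit and its time block. These boxes are disjoint, and the rings in a box decide whether its leg makes $k_l$ jumps. By (I), a candidate occurs with conditional probability $\prod_lP_\sigma(k_l)$. Give it the *weight* $\mu(\gamma)\rho^{i+j}$, and note that by (1)
$$\rho^{i+j}\prod_lP_\sigma(k_l)=e^{\alpha T}\prod_lP_{\rho\sigma}(k_l).\tag{12}$$
For admissible $k$, Stirling's formula gives $-\log P_\sigma(k)=(\log\rho-1+1/\rho+o(1))k$. Since $\log\rho<\rho-1$, for large $t$ we have
$$P_\sigma(k)\ge e^{-\beta k},\qquad\text{where }\beta=(1-1/\rho)\log\rho.\tag{13}$$

**Lemma 4. (Overlapping Edges)** *Suppose (3) holds at time $s$, so that each vertex of $G_s$ has a word with at least $w=\lfloor cs\rfloor$ letters. Let $m\ge w$. Consider the ordered pairs of good edges whose words have a common subword of $m$ letters. Given $\mathcal F_s$, the expected sum over these pairs of the product of the two weights is at most $Ce^{2\alpha T-cm}$. Their expected number is at most $e^{2\alpha t+Cs-cm}$.*

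*Proof.* Fix the first candidate, with walk $\gamma$, and fix $\beta'\in(\beta,\log\rho)$. The word of every candidate lies within $[-Ct,Ct]$. For $\omega\in\Omega$, let $U=U(\omega)$ be the union of all intervals of $w$ positions in this range on which $\omega$ copies a subword of the word of $\gamma$.

If $|U|=k$, a minimal cover of $U$ by such intervals covers each position at most twice, so it has at most $2k/w$ members. Each member is specified by its location and that of the subword it copies. By (4),
$$\mu(|U|=k)\le(Ct^2)^{2k/w}\rho^{-k}=e^{o(1)k}\rho^{-k}.\tag{14}$$

Now take a second candidate $((k'_l),\gamma')$ and any $\omega$ extending it. Every position at which $\gamma'$ carries a vertex of $\gamma$ lies in $U$. By (I), the rings in the boxes that miss $U$ are independent of each other and of the rings along $\gamma$.

Each component of $U$ has at least $w$ positions, and each box has at most $2\rho\sigma$. So the legs whose boxes meet $U$ make at most $(1+4\rho\sigma/w)|U|$ jumps in total. Drop the conditions on those legs. Since $\sigma/w\to0$, (13) gives
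$$\mathbb P(\text{both occur}\mid\mathcal F_s)\le\mathbb P(\text{the first occurs}\mid\mathcal F_s)\;e^{\beta'|U|}\prod_lP_\sigma(k'_l).$$

A common subword of $m$ letters forces $|U|\ge m$. Multiply by the weights and sum over both candidates. By (12) and (14) the result is at most
$$e^{2\alpha T}\sum_{k\ge m}e^{(\beta'+o(1))k}\rho^{-k}\le Ce^{2\alpha T-cm}.$$
The unweighted bound follows from (5). ∎

**Corollary 6.1.** *For each $\theta\in(0,1/4]$, with overwhelming probability, $N_1(t)\ge\exp(\alpha t-Ct^\theta)$.*

*Proof.* Assume (3) at time $s$. There are at most $C\rho^m$ closed walks of length $m$ in $G_s$, each of measure at most $C\rho^{-m-cs}$. So the walks of a given length $O(t)$ that are not self-avoiding have total measure $\operatorname{neg}(t)$. Under $P_{\rho\sigma}$, an inadmissible value has probability at most $Ce^{-c\sqrt\sigma}$. By (12), the total weight of the good edges has conditional mean $e^{\alpha T}(1+\operatorname{neg}(t))$.

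Candidates with no common vertex occur independently. By Lemma 4, the conditional variance is therefore at most $Ce^{2\alpha T-cw}$. Apply Chebyshev's inequality, and recall that each weight is at most $C$. ∎

From now on $s=t^{1/4}$, and we use a second time $s'=\lceil t^{1/3}\rceil$.

**Definition 6. (Reference Model)** Take independent rate-one Poisson rings on $\mathbb Z\times(s',t]$, and let $i$ and $j$ be the numbers of jumps of the two main tracks. The *reference model* $Q$ reweights these rings by the density $\rho^{i+j}e^{-\alpha(t-s')}$, and independently draws $\omega$ from $\mu$. An *edge property* is an event determined by $i$, $j$, the rings at positions in $[-i,1+j]$, and the letters $\omega_n$ with $|n|\le\sqrt t$.

Read backward in time under $Q$, the current positions of the two main tracks ring at rate $\rho$, and all other positions ring at rate one.

To test a property on edges of $G_t$, fix at time $s'$ a bi-infinite extension of each indexed walk of $G_{s'}$. For a given edge, use the rings and letters along the extension of its $s'$-word.

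**Proposition 6.2. (The Typical Edge)** *There is a random variable $W$, almost surely finite and positive, such that the following holds. For every edge property $\mathcal E=\mathcal E_t$, with overwhelming probability, the number of good edges with $\mathcal E$ is*
$$e^{\alpha t}\big(W\,Q(\mathcal E)+\operatorname{neg}(t)\big),$$
*and the number of edges that are not good is $e^{\alpha t}\operatorname{neg}(t)$.*

*Proof.* Steps 1–3 are valid uniformly for $s'\in[t^{1/3},2t^{1/3}]$.

*Step 1: Few edges fail to be good.* Let $Z$ be the number of good edges, and put
$$B(u)=M_1(u,t)-\mathbb E[Z\mid\mathcal F_u],\qquad s\le u\le t .$$
The $u$-word of a good edge is self-avoiding, since it projects to part of the $s$-word. By (I), a self-avoiding walk of $G_u$ indexed by $[-i,1+j]$ is the $u$-word of an edge with conditional probability $P_{t-u}(i)P_{t-u}(j)$. The sum of these products over all indexed walks is $M_1(u,t)$. Hence $B\ge0$. Also, $B(t)$ is the number of edges that are not good.

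With overwhelming probability, (3) and (10) hold at time $s$, and $K_s\le\exp(\alpha s+t^{1/20})$ by (6). The quantity $B(s)$ is the sum of $\prod_lP_\sigma(k_l)$ over the pairs $((k_l),\gamma)$ that are not candidates. We split this sum into three parts.

- Walks that are not self-avoiding contribute at most $Ct^6e^{\alpha t-\eta s}$, by (10).
- Terms with $i+j<t$ contribute at most $e^{\alpha t+Cs-ct}$, by (5) and (12).
- The other terms have an inadmissible $k_l$. By (8) and (12) they contribute at most $CK_se^{\alpha T}te^{-c\sqrt\sigma}$, where $\sqrt\sigma\ge t^{1/16}$.

Thus $B(s)=e^{\alpha t}\operatorname{neg}(t)$. Stop $B$ when (10) first fails. By (9), the stopped process is a nonnegative submartingale with total drift at most $Ce^{\alpha t-\eta s}$. Doob's inequality and Lemma 3 show that, with overwhelming probability,
$$\sup_{s\le u\le t}B(u)=e^{\alpha t}\operatorname{neg}(t).\tag{15}$$

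*Step 2: The conditional mean.* Let $Z_{\mathcal E}$ count the good edges with $\mathcal E$. For each indexed walk $\gamma$ of $G_{s'}$, take the probability under independent rate-one rings that the main tracks end at the ends of $\gamma$ and $\mathcal E$ holds. Let $Z^\circ_{\mathcal E}$ be the sum of these probabilities.

By (I), $\mathbb E[Z_{\mathcal E}\mid\mathcal F_{s'}]\le Z^\circ_{\mathcal E}$, and the same holds for the complement of $\mathcal E$. The two differences add up to $B(s')$, so each is bounded by (15).

Assume (3) at time $s'$, and let $i,j\ge t/2$. Prescribe a word $\chi$ on the positions $|n|\le\sqrt t$. Filling in the gaps on its two sides, as in (7) and (8), shows that the number of walks $\gamma$ with these letters is
$$K_{s'}\rho^{i+j+1}\mu(\chi)\big(1+O(e^{-ct})\big).$$
The terms with $\min(i,j)<t/2$ contribute at most $e^{\alpha t+Cs'-ct}$. Therefore
$$Z_{\mathcal E}^\circ=e^{\alpha t}\big(W_{s'}Q(\mathcal E)+\operatorname{neg}(t)\big),\qquad W_{s'}=\rho K_{s'}e^{-\alpha s'}.$$

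*Step 3: Concentration.* Write $Z_{\mathcal E}$ as a sum of indicators, one for each self-avoiding indexed walk $\gamma$ of $G_{s'}$. Given $\mathcal F_{s'}$, each indicator depends only on the later rings along $\gamma$. This is because the end vertices of $\gamma$ determine the main tracks before time $s'$. By (I), indicators of walks with no common vertex are independent.

So the conditional variance is at most the conditional expectation of the number of pairs of good edges whose $s'$-words share a vertex. By (3), the words of such a pair share a subword of at least $cs'$ letters. Since $s=o(s')$, Lemma 4 and Markov's inequality bound the conditional variance by $e^{2\alpha t}\operatorname{neg}(t)$, with overwhelming probability. Chebyshev's inequality and Step 2 now give, with overwhelming probability,
$$e^{-\alpha t}Z_{\mathcal E}=W_{s'}Q(\mathcal E)+\operatorname{neg}(t).\tag{16}$$

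*Step 4: The limit.* Apply (16) to the sure event at $t=k^3$, once with $s'=k$ and once with $s'=k+1$. This shows that $W_{k+1}-W_k=\operatorname{neg}(k)$, except with probability $\operatorname{neg}(k)$. Hence $W_k$ converges almost surely to a finite $W$, and $W$ can replace $W_{\lceil t^{1/3}\rceil}$ in (16).

If $W=0$, then (15) and (16) give $e^{-\alpha t}N_1(t)\le C\exp(-t^c)$ at all large integer times, for a deterministic $c>0$. This contradicts Corollary 6.1 with $\theta<c$. So $W>0$ almost surely. ∎

Until the end of the proof of Theorem 4 we let $t$ run through the times $t_k=\sqrt k$. By the Borel–Cantelli lemma, almost surely $e^{-\alpha t}N_1(t)\to W$, and the fraction of edges with a given property $\mathcal E$ is $Q(\mathcal E)+o(1)$. We use this for countably many properties. We abbreviate $\ell=\ell_{s',t}$ and $r=r_{s',t}$.

**Lemma 5. (Meeting Probabilities)** *For fixed $m\ge1$,*
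$$Q\big(\ell(-m)=\ell(0),\ r(1+m)=r(1)\big)\to1,\qquad Q\big(\ell(m)=\ell(0)\big)\to\frac{\rho^{2-m}}{2\rho-1}.$$

*Proof.* Run time backward without end. The gap between the left track from $-m$ and the main left track decreases at rate $\rho$ and increases at rate one. So these tracks meet almost surely, and then stay together. The right tracks are symmetric.

Now follow the left track from $m$, and let $g$ be its distance from the main left track. Except while it shares a position with the main right track, $g$ increases at rate $\rho$ and decreases at rate one, so $\rho^{-g}$ is a martingale. The track reaches the main right track in finite time, and $g\ge1$ until then. At that moment $\rho^{-g}$ has mean $\rho^{-m}$.

The track then waits for a ring of rate $\rho$. During this wait the main left track makes $k$ jumps with probability $2^{-k-1}$. After the ring the gap is $g+k-1$, and it later reaches zero with probability $\rho^{-(g+k-1)}$. The meeting probability is therefore
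$$\rho^{-m}\sum_{k\ge0}2^{-k-1}\rho^{1-k}=\frac{\rho^{2-m}}{2\rho-1}.\qquad∎$$

We call the vertex at which an edge ends its *head*. Note that $\kappa\alpha=\rho-1-\log\rho$.

**Lemma 6. (Hub Degrees)** *There is a constant $C$ such that the following holds almost surely for each small $\varepsilon>0$. All but $o(e^{\alpha t})$ of the edges with $\ell(1)>\ell(0)$ have a head whose in-degree lies between $e^{(\kappa\alpha-C\varepsilon)t}$ and $e^{(\kappa\alpha+C\varepsilon)t}$.*

*Proof.* *Lower bound.* Under $Q$, after its first jump the left track from $1$ moves at rate one until it meets the main left track. So the probability that it never meets that track and yet makes more than $(1+\varepsilon)t$ jumps tends to zero. By (3) at time $s'$, all but $o(e^{\alpha t})$ of the edges in question have a head with $L\le(1+2\varepsilon)t$.

By (6), with overwhelming probability the number of such vertices is at most
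$$\rho^{(1+2\varepsilon)t}X_t\le e^{(\alpha-\kappa\alpha+C_1\varepsilon)t},\qquad C_1=2\log\rho+1 .$$
Those of in-degree below $e^{(\kappa\alpha-(C_1+1)\varepsilon)t}$ receive at most $e^{(\alpha-\varepsilon)t}$ edges in total.

*Upper bound.* Consider the event that $\ell_{s',u}(n)\le n-u+\varepsilon t$ for all $|n|\le2\rho t$ and $u\in[s',t]$. For independent rate-one rings its probability tends to one, by Poisson tail bounds at integer times and monotonicity in $u$. This event and the density of $Q$ are both increasing in the set of rings. Increasing square-integrable functions of a Poisson process are positively correlated, by the Harris–FKG inequality [12]. So the $Q$-probability of the event also tends to one.

Stopping the tracks at the left end of the $s'$-word turns this event into an edge property. Hence all but $o(e^{\alpha t})$ edges are *regular*, by which we mean that they are good and their $s$-word $\gamma$, indexed by $[-i,1+j]$, satisfies
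$$\ell_{s,u}(n)\le\max(-i,\ n-u+\varepsilon t)\qquad\text{for all }-i\le n\le1,\ s\le u\le t.\tag{17}$$
Condition (17) does not depend on the extension of $\gamma$. Indeed, if $\ell_{s,u}(n)\ge-i$, the $s$-word of the vertex at $(n,u)$ lies inside $\gamma$.

We bound the expected number of pairs of distinct edges $e,e'$ with the same head, where $e$ is regular and $e'$ is good. Condition on $\mathcal F_s$ and assume (3) at time $s$. Let $\gamma'$ be the $s$-word of $e'$, indexed by $[-i',1+j]$.

The head has in-degree above one, so $\ell_{s,t}(1)>-i$ by (2). Then (17) gives $\ell_{s,t}(1)\le1-t+\varepsilon t$. Both $\gamma$ and $\gamma'$ contain the $s$-word of the head. Neither extends the other, because $e\ne e'$. So they agree on $[-m,1+j]$ and differ at $-m-1$, for some $m$ with
$$(1-\varepsilon)t-1\le m<\min(i,i').$$

Suppose $-m\le n\le0$ and $n-u+\varepsilon t<-m$. By (17), the $s$-word of the vertex at $(n,u)$ along $\gamma$ covers position $-m-1$. So this vertex differs from the one at $(n,u)$ along $\gamma'$. The latter also differs from the vertices at all other positions of $\gamma$, since $\gamma$ is self-avoiding.

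The boxes of the left legs of $e'$ lie within $o(t)$ of the line $n=-\rho(t-u)$. Thus $n-u+\varepsilon t<-m$ holds in these boxes whenever
$$(\rho-1)(t-u)>m-t+2\varepsilon t .\tag{18}$$
The left legs whose blocks contain a time violating (18) make at most $\frac{\rho}{\rho-1}(m-t+2\varepsilon t)+o(t)$ jumps. By (13), dropping their conditions costs a factor of at most $\rho^{m-t+2\varepsilon t}e^{o(t)}$.

Define $U$ as in Lemma 4, using only intervals to the left of $-m$. Drop also the legs whose boxes meet $U$ or $[-m-w,-m]$. This costs at most $e^{\beta'|U|+o(t)}$. When $e$ is regular, no vertex in a remaining left box is carried at the same time by a position of $\gamma$.

To obtain independence, modify the rings along $\gamma'$ as follows. Whenever a position of $\gamma'$ carries the same vertex as some position of $\gamma$, let it use an auxiliary Poisson clock. By Watanabe's theorem, the modified rings are independent Poisson processes, independent of the rings along $\gamma$. When $e$ is regular they equal the true rings in the remaining boxes. So the probability that both candidates occur and $e$ is regular is at most
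$$\mathbb P(\text{the first occurs}\mid\mathcal F_s)\;\rho^{m-t+2\varepsilon t}\,e^{\beta'|U|+o(t)}\prod_{l\text{ left}}P_\sigma(k'_l).$$

The two candidates have the same right legs and the same right half. By (5), we may insert the factor $e^{Cs}\rho^{i'}\mu(\gamma'|_{[-i',0]})\ge1$ and sum over the left half. The letters on $[-m,0]$ are prescribed, so the argument for (14) bounds the integral of $e^{\beta'|U|}$ by $C\rho^{-m}$. By (1), the sum over the numbers $k_l'$ contributes at most $e^{(\rho-1)t}$. There are $O(t)$ values of $m$, and the first candidates contribute at most $e^{\alpha t+Cs}$. The expected number of pairs is therefore at most
$$e^{\alpha t+o(t)}\,e^{(\rho-1)t}\rho^{-t+2\varepsilon t}=e^{(\alpha+\kappa\alpha+2\varepsilon\log\rho+o(1))t}.$$

By Markov's inequality, with overwhelming probability all but $o(e^{\alpha t})$ regular edges have a head that receives at most $d=e^{(\kappa\alpha+(C_1+1)\varepsilon)t}$ good edges. If such a head has in-degree above $2d$, at least half of its incoming edges are not good. By Proposition 6.2 these heads receive $o(e^{\alpha t})$ edges in total. ∎

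*Proof of Theorems 1 and 2.* Let $J$ be the largest $m\ge0$ with $\ell(m)=\ell(0)$. By Lemma 5, $Q(J=m)\to\pi_m$, where
$$\pi_0=\frac{\rho-1}{2\rho-1},\qquad\pi_m=\pi_0\,\rho^{1-m}\quad(m\ge1).$$
These numbers sum to one.

Fix $m$ and consider an edge with $J=m$ and $r(m+2)=r(1)$. By (2), its positions $1,\dots,m$ carry plain vertices, and the vertex at $m+1$ has out-degree one. The edge at positions $m,m+1$ is of the kind treated in Lemma 6. It determines the original edge, because the vertices between them are plain.

Therefore a fraction at least $\pi_m-o(1)$ of the edges are followed by exactly $m$ plain vertices, and then by a vertex of out-degree one whose in-degree is within a factor $e^{C\varepsilon t}$ of $e^{\kappa\alpha t}$. Since the $\pi_m$ sum to one, the fraction of edges followed by exactly $m$ plain vertices tends to $\pi_m$.

Each chain of size at least $m$ contains exactly one such edge. So there are $(\pi_m+o(1))N_1$ chains of size at least $m$, which gives Theorem 2(ii).

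The plain vertices correspond to the edges with plain heads, so they number $(1-\pi_0+o(1))N_1$. The number of other vertices is the sum of $1/d_{\rm in}$ over the last vertices of all chains, which is $o(N_1)$. Thus
$$N=\Big(\frac{\rho}{2\rho-1}+o(1)\Big)N_1 .$$
This proves Theorem 1 and Theorem 2(i). Since $\log N=\alpha t+O(1)$, we also have the statement in Theorem 2(iii) about the ends of chains. Reversing all edges commutes with specialization, which gives the statement about their beginnings. ∎

*Proof of Theorem 3.* By (7), $\operatorname{dist}(v,v')\le R(v)+L(v')+C$. Together with (3), this bounds the diameter by $Ct$.

Suppose that $\operatorname{dist}(v,v')<R(v)+L(v')-s'$. Both words have length at least $ct>s'$, so along a shortest walk they overlap in at least $s'$ letters. All but $o(N)$ vertices are heads of good edges. By Lemma 4 and Markov's inequality, with overwhelming probability only $o(N^2)$ pairs of good edges have such an overlap. So for all but $o(N^2)$ pairs of vertices,
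$$\operatorname{dist}(v,v')=R(v)+L(v')+O(t^{1/3}).$$

Up to total variation $o(1)$, a uniform vertex is the head of a uniform good edge with $J\ge1$. For such a head, $L=i+O(s')$ and $R=j+O(s')$, where $i$ and $j$ count the jumps of the main tracks after time $s'$. Under $Q$ these are Poisson variables of mean $\rho(t-s')$.

Up to probability $o(1)$, the event $J\ge1$ is decided in the first $t^{1/3}$ units of backward time. That period contributes $o(\sqrt t)$ jumps with probability tending to one, and the remaining jumps are independent of it. So conditioning on $J\ge1$ does not affect the central limit theorem for $i$ and $j$.

By Proposition 6.2, the empirical distributions of $(L-\rho t)/\sqrt{\rho t}$ and $(R-\rho t)/\sqrt{\rho t}$ converge to the standard normal law. For independent uniform $v$ and $v'$, the sum $R(v)+L(v')$ is then asymptotically normal with mean and variance $2\rho t=D+O(1)$. ∎

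*Proof of Theorem 4.* Fix $d$. By Lemma 5 and (2), all but $o(N)$ vertices $v$ end a walk $v_{-d}\to\dots\to v_0=v$ in which every vertex has in-degree one. Letters and rings are independent under $Q$. Hence the empirical distribution of $(\tau(v_{-d}),\dots,\tau(v_0))$ converges to the law of $(\omega_{-d},\dots,\omega_0)$ under $\mu$.

Let $z_v$ be the composition of the $d$ maps $\varphi$ along this walk, evaluated at $0$. Put $z_v=0$ at the other vertices. The vertex $v_{-d}$ has a single bounded input, so every orbit satisfies $\limsup_k|x_{v_{-d}}(k)|\le C$.

Suppose a copy $v'$ of $a$ has as its only in-neighbor a copy $v''$ of $b$. Subtracting the equation that defines $\varphi_{ab}(z)$ from the equation for $x_{v'}$ gives
$$\limsup_k|x_{v'}(k)-\varphi_{ab}(z)|\le\frac{\Lambda_{ab}}{1-\Lambda_{aa}}\limsup_k|x_{v''}(k)-z| .$$
Applying this $d$ times yields $\limsup_k|x_v(k)-z_v|\le C\lambda^d$. The $d$-fold composition in the definition of $\xi$ is also within $C\lambda^d$ of its limit. Letting $d$ tend to infinity slowly enough with $t$ proves both parts. ∎

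*Passage to all times.* The counts $N$ and $N_1$ are nondecreasing and $t_{k+1}-t_k\to0$. This extends Theorem 1 to all $t$. The diameter bound already holds for all large $t$ by Lemma 2.

For the other statements, fix $d$ and apply Proposition 6.2 at time $t_{k+1}$. For all but a vanishing fraction of the edges, no position in $[-d,d]$ rings during $(t_k,t_{k+1}]$. These edges and their surrounding walks are present throughout the interval, and they make up nearly all edges at each of its times.

The degrees of a surviving vertex never decrease, and they change only when a neighbor is specialized. So the chains inside these walks are unchanged, and the degrees of their ends lie between their values at $t_k$ and $t_{k+1}$. Distances between surviving vertices are also unchanged. Hence Theorems 2–4 pass from the times $t_k$ to all $t$. ∎

## 7. Concluding Remarks

We have found the eventual structure of a network grown from a seed by specializing one random vertex at a time. It consists almost entirely of short chains running between hubs of polynomial size. The sizes of the chains, the exponent of the hub degrees and the distances are all functions of the spectral radius. The remaining details of the seed reappear in the dynamics, through the Parry measure in Theorem 4.

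Our results do not cover the rule of [4, 5] that specializes a fixed fraction $f$ of the vertices at once. That rule can copy whole cycles. Lifts of periodic walks are then no longer unique, and the proof of Lemma 3 fails. A formal calculation that ignores cycles replaces the Poisson tracks by tracks with geometric steps. It suggests the growth factor $((1-f)/(1-f\rho))^2$ per step when $f\rho<1$. We have not proved this.

Another open question is what happens when the dynamics on the network selects the vertex to be specialized, as proposed in [4] and simulated for a related operation in [11]. Lemma 1 holds for every rule that specializes single vertices, so words and tracks remain available. The new difficulty is that the rings would depend on the state of the network. The theorems here give the case without feedback, against which its effects can be measured.
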